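# Finite Termination Is Undecidable for a Proximal Bundle Method with κ < 1 and Expiring Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** On polyhedral problems, Kiwiel's dynamic bundle method stops finitely if its descent parameter κ equals 1, or if it keeps all its cuts. We study the usual regime, where κ < 1 and a cut is discarded after at most M idle iterations. For each such κ and M we construct a rational polyhedral function of 19 variables, with a unique minimizer over the nonnegative orthant, for which it is undecidable whether the method, run in exact arithmetic, stops from a given rational point. The runs that do stop admit no computable length bound. The oracle is exact, and all admissible stepsizes and working sets are covered. On the positive side, with an exact oracle the method stops for every κ < 1 and every selection rule if no optimal basic solution of the associated linear program has more than one degenerate variable. With two degenerate variables it may run forever.

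**Keywords** Nondifferentiable optimization · Proximal bundle methods · Finite termination · Degeneracy · Undecidability

**Mathematics Subject Classification** 65K05 · 90C25 · 03D35

## 1 Introduction

Our subject is the polyhedral minimization problem

$$f_*:=\inf\{f(u):u\in C\},\qquad f(u):=\max_{\ell\in\mathcal L}\ell(u),\tag{1.1}$$

where $C:=\mathbb R^n_+$, $\mathcal L$ is a finite set of affine *pieces* $\ell(u)=c_\ell+\langle g_\ell,u\rangle$, and $f_*>-\infty$. Lagrangian duals of feasible integer programs with finite ground sets have this form.

At each trial point $u^j$, an exact *oracle* returns a *cut* $f_j\in\mathcal L$ with $f_j(u^j)=f(u^j)$. At iteration $k$, a proximal bundle method forms the model $\check f_k:=\max_{j\in J_k}f_j$ from its stored cuts. It obtains $u^{k+1}$ by a proximal step on $\check f_k$ from a stability center $\hat u^k$, and moves the center to $u^{k+1}$ if

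$$f(u^{k+1})\le f(\hat u^k)-\kappa v_k,\qquad v_k:=f(\hat u^k)-\check f_k(u^{k+1}).\tag{1.2}$$

The dynamic methods of [3,12] also hold the variables outside a working set at zero.

Finite termination results for such methods go back to [10,11,18]. For the dynamic method, Kiwiel [12, Sect. 6] proves termination, even with inexact oracles, in each of the following cases:

- all cuts are kept;
- cuts with zero multipliers may be dropped, and $\kappa=1$;
- such cuts may be dropped, and from time to time a descent step must pass either (1.2) with $\kappa=1$ or a vertex test extending that of [18].

The basic method of [12], however, has $\kappa<1$, and implementations commonly drop cuts that have been idle for some time. For $\kappa<1$ there are many rate estimates; see [2,5,14], and [8] for a related variant. They do not tell whether the minimum is ever reached. Hence we ask: *is there a criterion, in terms of $f$ and the starting point, for the method to stop without these safeguards?*

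We show that no computable criterion exists. Fix $\kappa<1$ and an integer $M\ge1$, and suppose that idle cuts are kept for at most $M$ iterations. Then there is one rational function $f$ on $\mathbb R^{19}$, depending on $\kappa$ and $M$, for which termination in exact arithmetic from a given rational point is undecidable (Theorem 5.5 and Corollary 5.6). The dimension does not depend on $M$, so the bundle may be far larger than the $n+2$ cuts that suffice for $\kappa=1$. The result needs no tie-breaking in the oracle and no special stepsizes or working sets.

We also find how much degeneracy can be tolerated. If each optimal basic solution of the linear program dual to (1.1) has at most one degenerate variable, the method with an exact oracle stops for every $\kappa<1$ and every selection rule (Theorem 3.2). This relaxes nondegeneracy assumptions of the Haar type, and "one" cannot be replaced by "two" (Example 4.3).

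The negative result comes from making the method follow the greedy projections of Agmon [1] and Motzkin and Schoenberg [17], and making these projections simulate a counter machine [15]. Storing a machine's memory in the fine scales of real coordinates is a standard device for piecewise affine maps [13,16]. Optimization methods have also been made to compute before: see [6,7] for the simplex method and [4] for online gradient descent, where the conclusions are NP- or PSPACE-hardness. Three constraints are particular to our setting. Every move must be an orthogonal projection, it must reduce $f-f_*$ by the factor $1-\kappa$, and it must not be disturbed by the old cuts in the bundle.

Section 2 states the method, and Sect. 3 treats mild degeneracy. Section 4 links the method to greedy projections. The simulation and its consequences occupy Sect. 5.

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $\mathrm{Id}$ for the identity matrix, and $\operatorname{supp}u:=\{i:u_i\ne0\}$. To *project $x$ along* $g\neq0$ means to replace $x$ by $x-\langle g,x\rangle g/|g|^2$.

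## 2 The dynamic bundle method with selection

For a working set $I_k\subset\{1,\dots,n\}$ containing $\operatorname{supp}\hat u^k$, let $C_k:=\{u\in C:\operatorname{supp}u\subset I_k\}$. Given a stepsize $t_k>0$, the trial point is

$$u^{k+1}:=\arg\min\Big\{\check f_k(u)+\tfrac1{2t_k}|u-\hat u^k|^2:u\in C_k\Big\}.\tag{2.1}$$

Put $p^k:=(\hat u^k-u^{k+1})/t_k$. A point $u^{k+1}\in C_k$ solves (2.1) iff there are convex weights $\alpha_j^k$, $j\in J_k$, positive only if $f_j(u^{k+1})=\check f_k(u^{k+1})$, such that $\hat g^k:=\sum_j\alpha^k_j\nabla f_j$ satisfies

$$\hat g^k_i\ge p^k_i\quad\text{for } i\in I_k,\qquad \hat g^k_i=p^k_i\quad\text{for } i\in\operatorname{supp}u^{k+1}.\tag{2.2}$$

Let $\hat J_k:=\{j\in J_k:\alpha_j^k>0\}$. The optimality measure of [12] is

$$V_k:=\max\big\{|p^k|,\ v_k-t_k|p^k|^2+\langle p^k,\hat u^k\rangle\big\}.\tag{2.3}$$

**Algorithm 2.1**

**Step 0** (*Start*). Choose $u^1\in C$, $\kappa\in(0,1)$, $t_1\ge t_{\min}>0$ and $I_1\supset\operatorname{supp}u^1$. Get $f_1$ from the oracle. Put $\hat u^1:=u^1$, $J_1:=\{1\}$, $k:=1$.

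**Step 1** (*Subproblem*). Solve (2.1), obtaining $u^{k+1}$ and weights that satisfy (2.2).

**Step 2** (*Release*). If $\hat g_i^k<-V_k$ for some $i\notin I_k$, enlarge $I_k$ and return to Step 1.

**Step 3** (*Stop*). If $V_k=0$, stop.

**Step 4** (*Descent test*). Get $f_{k+1}$ at $u^{k+1}$. If (1.2) holds, put $\hat u^{k+1}:=u^{k+1}$ and choose any $t_{k+1}\ge t_{\min}$ and $I_{k+1}\supset\operatorname{supp}\hat u^{k+1}$ (*descent step*). Otherwise keep the center, the stepsize and the working set (*null step*).

**Step 5** (*Selection*). Choose $J_{k+1}$ with $\hat J_k\cup\{k+1\}\subset J_{k+1}\subset J_k\cup\{k+1\}$. Replace $k$ by $k+1$ and return to Step 1.

We say that the method has *memory* $M\ge1$ if, for all $k$,

$$J_{k+1}\subset\bigcup_{\max\{1,k-M+1\}\le l\le k}\big(\hat J_l\cup\{l+1\}\big).\tag{2.4}$$

Thus each stored cut was generated, or had a positive weight, during the last $M$ iterations.

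*Remark 2.2* (1) Algorithm 2.1 is [12, Alg. 2.3] with an exact oracle and linearization selection. As in [12, Sect. 6], the stepsize is frozen at null steps. Taking $I_k\equiv\{1,\dots,n\}$ gives the ordinary proximal bundle method.

(2) Memory 1 means that $J_{k+1}=\hat J_k\cup\{k+1\}$. A bundle of capacity $M\ge n+2$ that evicts the cut idle for the longest time has memory $M$.

(3) We use two facts from [12, Lem. 2.2 and Thm. 3.6], stated here for exact oracles. First, $v_k\ge t_k|p^k|^2$; hence $v_k>0$ at Step 4. Second, if the method does not stop, then $f(\hat u^k)\downarrow f_*$.

## 3 Termination under mild degeneracy

Problem (1.1) is dual to the linear program

$$\max\sum_{\ell}\alpha_\ell c_\ell\quad\text{s.t.}\quad\sum_\ell\alpha_\ell g_\ell-s=0,\quad\sum_\ell\alpha_\ell=1,\quad\alpha\ge0,\ s\ge0,\tag{3.1}$$

which has $n+1$ equations and optimal value $f_*$. The *degeneracy* of a basic solution is $n+1$ minus the number of its positive components. Let $\deg\mathcal L$ be the largest degeneracy of an optimal basic solution.

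We first describe an arbitrary infinite run. Let $F_k$ equal $\check f_k$ on $C_k$ and $+\infty$ elsewhere, so that $p^k\in\partial F_k(u^{k+1})$. There are finitely many such functions, and each has finitely many different subdifferentials, all closed. Hence there is $\bar\varepsilon>0$ such that $|p^k|\le\bar\varepsilon$ implies $0\in\partial F_k(u^{k+1})$. By (2.1),

$$|p^k|\le\bar\varepsilon\ \Longrightarrow\ u^{k+1}\text{ is the minimizer of }F_k\text{ nearest to }\hat u^k.\tag{3.2}$$

**Lemma 3.1** *Suppose Algorithm 2.1 does not stop. Then the set $\mathcal D$ of descent iterations is infinite, and $\hat u^k$ converges to a solution $\bar u$ of* (1.1). *Moreover, $V_k\to0$ along $\mathcal D$, and $\check f_k(u^{k+1})=f_*$ for all large $k\in\mathcal D$.*

*Proof* Suppose $\mathcal D$ is finite. Then $\hat u^k$, $t_k$ and $I_k$ are eventually constant. Deleting the cuts outside $\hat J_k$ changes neither the unique solution of (2.1) nor its value. At a null step, $f_{k+1}(u^{k+1})>\check f_k(u^{k+1})$. So the value of (2.1) eventually increases strictly at each iteration, which is impossible with finitely many models.

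Thus $\mathcal D$ is infinite. By (1.2) and Remark 2.2(3), $v_k\to0$ and $p^k\to0$ along $\mathcal D$. For large $k\in\mathcal D$, (3.2) gives $\check f_k(u^{k+1})=\min F_k$. These numbers belong to a finite set, and they equal $f(\hat u^k)-v_k\to f_*$. Hence they eventually equal $f_*$.

For such $k$, the gap $\Delta_k:=f(\hat u^k)-f_*$ equals $v_k$, so $\Delta_{k+1}\le(1-\kappa)\Delta_k$. Further, $u^{k+1}$ is the projection of $\hat u^k\in C_k$ onto $\{u\in C_k:f_j(u)\le f_*,\ j\in J_k\}$. Hoffman's bound [9] says that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. Since finitely many polyhedra occur, $|u^{k+1}-\hat u^k|\le c\Delta_k$ for a constant $c$. So the centers converge to a solution, and (2.3) gives $V_k\to0$ along $\mathcal D$. □

**Theorem 3.2** *If $\deg\mathcal L\le1$, then Algorithm 2.1 stops, for every $\kappa\in(0,1)$, every starting point, and all admissible choices of stepsizes, working sets and bundles.*

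*Proof* Suppose not. By Lemma 3.1 there are infinitely many descent steps, so $f(\hat u^k)>f_*$ for all $k$. Below, $k\in\mathcal D$ is large.

Let $K_k:=\{s\ge0:\langle s,u^{k+1}\rangle=0\}$. By (2.2) and Step 2, the distance from $\hat g^k$ to $K_k$ is at most $\sqrt n\,V_k$, which tends to 0. Now $\hat g^k$ lies in the polytope $\operatorname{co}\{\nabla f_j:j\in\hat J_k\}$, and only finitely many such polytopes and cones $K_k$ occur. Hence this polytope meets $K_k$.

Therefore (3.1) has a feasible solution $(\alpha,s)$ that uses only the pieces $f_j$, $j\in\hat J_k$, and has $s\in K_k$. By reducing its support, we may assume it is basic. Its value is $\sum_\ell\alpha_\ell\ell(u^{k+1})=f_*$, so it is optimal, and

$$\sum_\ell\alpha_\ell\,\ell(u)=f_*+\langle s,u\rangle\ge f_*\quad\text{for all }u\in C.\tag{3.3}$$

Let $L_k:=\{u\in C:f_j(u)\le f_*,\ j\in\hat J_k\}$. By (3.3), each $u\in L_k$ satisfies

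$$\ell(u)=f_*\ \text{ if }\alpha_\ell>0,\qquad u_i=0\ \text{ if }s_i>0.\tag{3.4}$$

The columns of (3.1) with positive variables are linearly independent, and there are at least $n$ of them. Deleting their last row leaves rank at least $n-1$. So (3.4) confines $L_k$ to a line. This line passes through the distinct points $\bar u$ and $\hat u^{k+1}=u^{k+1}$ of $L_k$.

Since $\hat u^{k+1}$ is close to $\bar u$, the piece $f_{k+1}$ is active at $\bar u$, and $\operatorname{supp}\bar u\subset\operatorname{supp}\hat u^{k+1}$. Thus

$$f_{k+1}(\bar u)=f_*<f_{k+1}(\hat u^{k+1}),\qquad \bar u\in C_{k+1}.\tag{3.5}$$

As $\hat J_k\subset J_{k+1}$, relations (3.3) and (3.5) give $\min F_{k+1}=F_{k+1}(\bar u)=f_*$. All minimizers of $F_{k+1}$ lie on our line and satisfy $f_{k+1}\le f_*$. By (3.5), the one nearest to $\hat u^{k+1}$ is $\bar u$.

Comparing $u^{k+2}$ with $\bar u$ in (2.1) gives $|p^{k+1}|\le|\hat u^{k+1}-\bar u|/t_{\min}\le\bar\varepsilon$. So $u^{k+2}=\bar u$ by (3.2). This point passes the test (1.2), whence $f(\hat u^{k+2})=f_*$, a contradiction. □

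For $\deg\mathcal L=0$, system (3.4) has a single solution, and the proof reduces to the vertex argument of [18] and [12, Rem. 6.3(3)].

## 4 Reduction to greedy projections

Let $G\subset\mathbb R^d\setminus\{0\}$ be finite, and let $h(x):=\max_{g\in G}\langle g,x\rangle$.

**Definition 4.1** Let $\rho\in(0,1)$ and $M\ge1$. Consider a sequence $x^1\ne0,x^2,\dots$ that either has infinitely many terms, all nonzero, or ends at its first zero term. It is a *$(\rho,M)$-run* if each nonzero term $x^k$ has the following properties.

- **(R1)** The value $h(x^k)$ is positive and is attained by a unique $g^k\in G$, and $x^{k+1}$ is the projection of $x^k$ along $g^k$.
- **(R2)** $h(x^{k+1})\le\rho\,h(x^k)$.
- **(R3)** There is $z^k$ orthogonal to $g^k$ such that $\langle g^j,x^{k+1}\rangle\le0$ and $\langle g^j,z^k\rangle<0$ whenever $\max\{1,k-M\}\le j<k$.

Positive multiples of runs are runs. Condition (R2) will give descent steps. Condition (R3) will ensure that old cuts are satisfied and get zero weights.

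Put $n:=d+1$, write $u=(\mathbf 1+x,y)$ with $x\in\mathbb R^d$, and define

$$f(u):=\max\{y,\ h(x)\}.\tag{4.1}$$

Then $f_*=0$ is attained at $u^*:=(\mathbf 1,0)$.

**Lemma 4.2** *Let $\{x^k\}$ be a $(\rho,M)$-run. Apply Algorithm 2.1 to* (4.1) *with $\kappa\le1-\rho$, memory $M$ and $u^1=(\mathbf 1+x^1,y^1)$, where*

$$|x^1|<\min\Big\{1,\ t_{\min}\min_{g\in G}|g|\Big\},\qquad h(x^1)/\rho\le y^1\le t_{\min}.\tag{4.2}$$

*Then $\hat u^{k+1}=u^{k+1}=(\mathbf 1+x^k,0)$ for every term $x^k$. If the run is infinite, the method never stops. If the run ends with $x^K=0$, the method stops at iteration $K+1$.*

*Proof* Since $|x^k|\le|x^1|<1$, the first $d$ coordinates of all points below are positive, and so they belong to the working sets. All pieces have nonnegative last gradient components. Hence Step 2 never enlarges the working set.

As $y^1>h(x^1)$, the first cut is $f_1(u)=y$. Since $y^1\le t_1$, we get $u^2=(\mathbf 1+x^1,0)$, $v_1=y^1$, $V_1>0$ and $\hat J_1=\{1\}$. A descent step occurs, because $f(u^2)=h(x^1)\le(1-\kappa)y^1$.

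Suppose inductively that iteration $k+1$ has the center $u^{k+1}=(\mathbf 1+x^k,0)$, and that $\hat J_l=\{1,l\}$ for $l\le k$. Then $1\in J_{k+1}$.

First, let $x^k\ne0$. By (R1), $f_{j+1}(u)=\langle g^j,x\rangle$ for $j\le k$. By (2.4), the bundle consists of $f_1$, $f_{k+1}$, and possibly some old cuts $f_{j+1}$ with $k-M\le j<k$. We have $x^k-x^{k+1}=\lambda g^k$, where

$$0<\lambda\le|x^k|/|g^k|<t_{k+1}.$$

At $(\mathbf 1+x^{k+1},0)$ the cuts $f_1$ and $f_{k+1}$ vanish, and the old cuts are nonpositive by (R3). The weights $1-\lambda/t_{k+1}$ on $f_1$ and $\lambda/t_{k+1}$ on $f_{k+1}$ satisfy (2.2) there. So this point is $u^{k+2}$.

Any weights that satisfy (2.2) obey

$$\sum_{j\ge1:\ j+1\in J_{k+1}}\alpha^{k+1}_{j+1}g^j=\lambda g^k/t_{k+1}.$$

Taking the inner product with $z^k$ shows that all old cuts have zero weights. The weights are therefore unique, and $\hat J_{k+1}=\{1,k+1\}$. Next, $V_{k+1}\ge|p^{k+1}|>0$ and $v_{k+1}=h(x^k)$. By (R2), $f(u^{k+2})\le(1-\kappa)h(x^k)$, so a descent step occurs. This completes the induction.

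Now let $x^k=0$. The model is nonnegative on $C$ and vanishes at the center. Hence $p^{k+1}=0$, $v_{k+1}=0$ and $V_{k+1}=0$. □

As a first application, we show that Theorem 3.2 is sharp.

*Example 4.3* Let $G\subset\mathbb R^2$ consist of the unit vectors with polar angles $2\pi j/N$, where $N=4m+1$, $m\ge1$. Put $\vartheta:=\pi/(2N)$. Suppose the angle of $x\ne0$ exceeds that of some $g'\in G$ by $\pi/2$. Since $\pi/2=2\pi m/N+\vartheta$, the unique maximizer $g$ at $x$ lies at the angle $\vartheta$ behind $x$.

The projection $x^+$ of $x$ along $g$ has length $|x|\sin\vartheta$. Its angle exceeds that of $g$ by $\pi/2$, and that of $g'$ by $\pi-\vartheta$, so $\langle g',x^+\rangle<0$. Repeating this step gives an infinite $(\sin\vartheta,1)$-run, with $z^k=x^{k+1}$.

Given $\kappa<1$, choose $m$ so that $\sin\vartheta\le1-\kappa$, and scale the run to meet (4.2). Then the method with memory 1 never stops on (4.1). Here $n=3$ and no piece has zero gradient, so each feasible solution of (3.1) has at least two positive components. Thus $\deg\mathcal L\le2$.

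## 5 Simulating counter machines

Fix $\rho\in(0,1)$ and $M\ge1$. We shall construct $(\rho,M)$-runs in $\mathbb R^{18}$ that follow a given machine.

The counters are stored in a three-dimensional data vector. A *stage* of the run first uses three *reading* projections to move this vector to another subspace. It then uses $M+2$ *delay* projections, which leave the data intact while the reading cuts expire. Two stages make one step of the machine. The parameters $\varepsilon$, $\omega$ and $\sigma$ below are chosen in this order.

### 5.1 The machine and its graph

A *two-counter machine* has counters $m=(m_1,m_2)\in\mathbb N^2$, where $0\in\mathbb N$, and finitely many states, including an initial state $q_0$ and a halting state. Every nonhalting state carries one instruction, for some $i\in\{1,2\}$:

- add 1 to $m_i$ and go to a given state; or
- (*test*) if $m_i=0$, go to a given state, and otherwise subtract 1 from $m_i$ and go to a second given state.

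By Minsky's theorem [15, Sect. 14.1], for every recursively enumerable set $\Sigma\subset\mathbb N$ there is such a machine which, started with counters $(2^j,0)$, halts iff $j\in\Sigma$.

The instructions define *transitions* of three types: increment, decrement and zero. Form a graph whose nodes are the states and the transitions. A transition $\tau$ from $q$ to $q'$ contributes the arcs $(q,\tau)$ and $(\tau,q')$. The halting state has one *exit arc*, with no head. Each node has one outgoing arc, except that a test state has two *sibling* arcs. The tail of an arc $\gamma$ is denoted by $\nu(\gamma)$.

Let $e_0,e_1,e_2$ be the unit vectors of $\mathbb R^3$. For a transition $\tau$ acting on counter $i$, define $\Lambda_\tau:=\operatorname{diag}(\lambda_0,\lambda_1,\lambda_2)$ as follows:

- for an increment, $\lambda_i=1$ and the other two entries equal 2;
- for a decrement, $\lambda_i=2$ and the other two entries equal 1;
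- for a zero transition, $\Lambda_\tau=\mathrm{Id}$.

To each node $\nu$ assign a rational rotation $R_\nu$ of $\mathbb R^3$, so that all the vectors $\pm R_\nu e_i$ are distinct. This can be done one node at a time. Indeed, rational rotations are dense by the Cayley transform, and each choice has to avoid only finitely many closed nowhere dense sets.

### 5.2 Reading vectors

For each arc $\gamma$ we define a number $\chi_\gamma$ and an orthonormal basis $(\phi_1^\gamma,\phi_2^\gamma,\phi_3^\gamma)$. If $\gamma$ leaves a state that tests counter $i$, let $\chi_\gamma:=1$ for the decrement arc and $\chi_\gamma:=-1$ for the zero arc, and take the basis $(e_0,\chi_\gamma e_i,\chi_\gamma e_{3-i})$. Otherwise let $\chi_\gamma:=0$ and take $(e_0,e_1,e_2)$. The unit vectors $R_{\nu(\gamma)}\phi^\gamma_l$ are then distinct, except that sibling arcs share the one with $l=1$.

For a rational $\varepsilon\in(0,1/2]$, put $\eta:=\varepsilon^3$ and $\theta:=3\eta/4$. Omitting the superscript $\gamma$ on the right, let

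$$\begin{aligned}a^\gamma_1&:=(1+\chi_\gamma\varepsilon\theta)(\phi_1-\varepsilon\phi_2),\\ a^\gamma_2&:=\varepsilon\phi_1+\phi_2-\varepsilon\phi_3,\\ a^\gamma_3&:=\varepsilon^2\phi_1+\varepsilon\phi_2+(1+\varepsilon^2)\phi_3.\end{aligned}\tag{5.1}$$

These three vectors are mutually orthogonal. The data will range over

$$\Xi:=\{(1,\xi_1,\xi_2):0\le\xi_1,\xi_2\le2\eta\}.$$

For the arcs leaving a test of counter $i$, let $\Xi_\gamma:=\{\xi\in\Xi:\xi_i\le2\eta/3\}$ for the decrement arc and $\Xi_\gamma:=\{\xi\in\Xi:\xi_i=\eta\}$ for the zero arc. For all other arcs let $\Xi_\gamma:=\Xi$.

Given $\gamma$ and $\xi\in\Xi_\gamma$, put $\xi^1:=\xi$, and let $\xi^{l+1}$ be the projection of $\xi^l$ along $a_l^\gamma$. Thus $\xi^4=0$. Finally, for $x\in\mathbb R^3$ let

$$h_a(x):=\max_{\gamma',l'}\langle R_{\nu(\gamma')}a^{\gamma'}_{l'},x\rangle.$$

**Lemma 5.1** *If $\varepsilon$ is small enough, the following holds for all arcs $\gamma$, all $\xi\in\Xi_\gamma$ and $l=1,2,3$, with $\nu:=\nu(\gamma)$. The value $h_a(R_\nu\xi^l)$ is positive and is attained only by the pair $(\gamma,l)$. Moreover, $h_a(R_\nu\xi^{l+1})<\rho\,h_a(R_\nu\xi^l)$.*

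*Proof* All estimates are uniform in $\xi$ as $\varepsilon\to0$. We have $\xi=\phi_1^\gamma+O(\varepsilon^3)$ and $a_l^\gamma=\phi_l^\gamma+O(\varepsilon)$. By (5.1), $\langle a_l^\gamma,\xi\rangle=\varepsilon^{l-1}(1+O(\varepsilon))$. Hence

$$\xi^l=\sum_{j\ge l}\frac{\langle a^\gamma_j,\xi\rangle}{|a^\gamma_j|^2}\,a^\gamma_j=\varepsilon^{l-1}\big(\phi^\gamma_l+O(\varepsilon)\big).$$

The value of a pair $(\gamma',l')$ at $R_\nu\xi^l$ is therefore

$$\varepsilon^{l-1}\big(\langle R_{\nu(\gamma')}\phi^{\gamma'}_{l'},R_\nu\phi^\gamma_l\rangle+O(\varepsilon)\big).$$

The inner product does not depend on $\varepsilon$. It equals 1 for $(\gamma',l')=(\gamma,l)$, and for sibling arcs with $l=l'=1$. Otherwise it is less than 1. Thus $h_a(R_\nu\xi^l)=\varepsilon^{l-1}(1+O(\varepsilon))$, and only the siblings remain to be compared.

For a test of counter $i$, the value of the decrement arc minus that of the zero arc is

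$$(1+\varepsilon\theta)(1-\varepsilon\xi_i)-(1-\varepsilon\theta)(1+\varepsilon\xi_i)=2\varepsilon(\theta-\xi_i).$$

This is positive if $\xi_i\le2\eta/3$ and negative if $\xi_i=\eta$, as required. □

Fix such an $\varepsilon$, and let $A:=3\max_{\gamma,l}|a^\gamma_l|$. Then $h_a(x)\le A$ for $|x|\le3$. Note that $|\Lambda_\tau\xi|\le3$ for all $\tau$ and $\xi\in\Xi$.

### 5.3 Delay vectors

Define the rational rotation $S$ of $\mathbb R^3$ by

$$S(\xi_0,\xi_1,\xi_2):=\big((3\xi_0-4\xi_2)/5,\ \xi_1,\ (4\xi_0+3\xi_2)/5\big).$$

For a positive integer $\omega$ and $1\le l\le M+2$, let $b_l:=\omega^{M+3-l}\,\bar b_l$, where

$$\bar b_l:=(l,-1,0)\ \ (l\le M),\qquad\bar b_{M+1}:=(1,M,0),\qquad\bar b_{M+2}:=(0,0,1).$$

Given $\xi\in\Xi$, put $w^1:=S\xi$, and let $w^{l+1}$ be the projection of $w^l$ along $b_l$. These points do not depend on $\omega$.

**Lemma 5.2** (1) *We have $w^{M+3}=0$, and $\langle b_j,w^{l+1}\rangle\le0$ for $j\le l\le M+2$.*

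(2) *For each $l$ there is $\bar z_l$ orthogonal to $b_l$ with $\langle b_j,\bar z_l\rangle<0$ for all $j<l$. The vector $\bar z_0:=(-1,0,-1)$ satisfies $\langle b_j,\bar z_0\rangle<0$ for all $j$.*

(3) *If $\omega$ is large enough, then for all $\xi\in\Xi$ and $l\le M+2$, the number $\rho\langle b_l,w^l\rangle$ exceeds $A$, and it exceeds $\langle b_j,w^l\rangle$ and $\langle b_j,w^{l+1}\rangle$ for all $j>l$.*

*Proof* (1) Write $w^1=(\beta_1,\beta_2,\beta_3)$. Since $2\eta\le1/4$, we have $\beta_1\ge2/5>\beta_2\ge0$ and $\beta_3\ge4/5$. By induction, $w^{l+1}=(s_l,ls_l,\beta_3)$ for $1\le l\le M$, where

$$s_1=\frac{\beta_1+\beta_2}2>0,\qquad s_l=s_{l-1}\frac{1+l(l-1)}{1+l^2}>0.$$

Hence $\langle\bar b_j,w^{l+1}\rangle=(j-l)s_l$ for $j,l\le M$. Next, $w^{M+2}=(0,0,\beta_3)$ and $w^{M+3}=0$. This proves (1), and also shows that $\langle\bar b_l,w^l\rangle>0$ for all $l\le M+2$.

(2) Take $\bar z_l:=(1,l,0)$ for $1\le l\le M$, $\bar z_{M+1}:=(-M,1,0)$ and $\bar z_{M+2}:=(-1,0,0)$.

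(3) Since $\Xi$ is compact, $\langle b_l,w^l\rangle\ge c\,\omega^{M+3-l}$ with $c>0$ independent of $\xi$ and $\omega$. The competing quantities are $O(\omega^{M+2-l})$. □

Fix such an $\omega$.

### 5.4 Stages

Split $\mathbb R^{18}$ into six blocks of three coordinates. Denote their coordinate injections by $H_r,W_r:\mathbb R^3\to\mathbb R^{18}$, where $r$ is taken modulo 3. For a rational $\sigma>0$, a state $q$, and a transition $\tau$ from $q$ to $q'$, define

$$\begin{aligned}U_{q,r}&:=H_rR_q+\sigma W_{r+1}S,\\ U_{\tau,r}&:=H_rR_\tau+\sigma W_{r+1}S+\sigma H_{r-1}R_q+\sigma H_{r+1}R_{q'}\Lambda_\tau.\end{aligned}\tag{5.2}$$

For each node $\nu$, the range of $U_{\nu,r}$ is orthogonal to the ranges of $W_r$ and $W_{r-1}$, and $W_{r+1}^TU_{\nu,r}=\sigma S$. Orthogonality of the blocks also gives

$$\begin{aligned}U_{q,r}^TU_{q,r}&=(1+\sigma^2)\mathrm{Id},& U_{\tau,r}^TU_{\tau,r}&=(1+2\sigma^2)\mathrm{Id}+\sigma^2\Lambda_\tau^2,\\ U_{\tau,r+1}^TU_{q,r}&=\sigma\,\mathrm{Id},& U_{q',r+1}^TU_{\tau,r}&=\sigma\Lambda_\tau.\end{aligned}$$

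For an arc $\gamma=(\nu,\nu')$, let $\Pi_{\gamma,r}$ be the orthogonal projector onto $\operatorname{range}U_{\nu',r+1}\oplus\operatorname{range}W_{r+1}$. The preceding identities yield

$$\Pi_{\gamma,r}U_{\nu,r}=\sigma\big(U_{\nu',r+1}B_\gamma+W_{r+1}S\big),\tag{5.3}$$

where

$$B_{(q,\tau)}:=\big((1+2\sigma^2)\mathrm{Id}+\sigma^2\Lambda_\tau^2\big)^{-1},\qquad B_{(\tau,q')}:=\frac{\Lambda_\tau}{1+\sigma^2}.\tag{5.4}$$

For the exit arc put $\Pi_{\gamma,r}:=0$. For every arc $\gamma$ with tail $\nu$, define

$$D_{\gamma,r}:=(\mathrm{Id}-\Pi_{\gamma,r})U_{\nu,r}.$$

By (5.2) and (5.3), $D_{\gamma,r}\to H_rR_\nu$ as $\sigma\to0$. In particular, $D_{\gamma,r}$ has rank 3 for small $\sigma$. Its range is orthogonal to that of $W_r$, again by (5.3). It is also orthogonal to the range of $\Pi_{\gamma,r}$, which contains that of $W_{r+1}$ unless $\gamma$ is the exit arc.

Apply the Gram–Schmidt process, without normalization, to $D_{\gamma,r}a^\gamma_l$, $l=1,2,3$. This gives a rational orthogonal basis $g_{\gamma,r,l}$ of the range of $D_{\gamma,r}$. Since the vectors $a^\gamma_l$ are orthogonal,

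$$g_{\gamma,r,l}\to H_rR_\nu a_l^\gamma\quad\text{as }\sigma\to0.\tag{5.5}$$

Let $G$ consist of all the *reading vectors* $g_{\gamma,r,l}$ and all the *delay vectors* $W_rb_l$.

For $\xi\in\Xi_\gamma$, the *stage* $(\gamma,r,\xi)$ starts at $U_{\nu,r}\xi$. It first projects along $g_{\gamma,r,1},g_{\gamma,r,2},g_{\gamma,r,3}$. These projections remove the component $D_{\gamma,r}\xi$ and leave $\Pi_{\gamma,r}U_{\nu,r}\xi$. For the exit arc this point is 0, and the stage ends.

For any other arc, the stage goes on to project along $W_{r+1}b_1,\dots,W_{r+1}b_{M+2}$. By (5.3), it visits the points

$$\sigma\big(U_{\nu',r+1}B_\gamma\xi+W_{r+1}w^l\big),\qquad l=1,\dots,M+3,\tag{5.6}$$

and so it ends at $\sigma U_{\nu',r+1}B_\gamma\xi$.

**Lemma 5.3** *If $\sigma$ is small enough, every projection of every stage satisfies* (R1) *and* (R2), *and the maximizer in* (R1) *is the prescribed vector.*

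*Proof* We verify strict versions of the required inequalities in the limit $\sigma\to0$. By (5.5), the limit of each vector of $G$ lies in a single block.

The points before and after the $l$th reading projection tend to $H_rR_\nu\xi^l$ and $H_rR_\nu\xi^{l+1}$. At these points, the limit vectors in block $H_r$ have the values considered in Lemma 5.1. All other limit vectors have value 0. So the prescribed vector is the unique maximizer, its value is positive, and (R2) holds strictly.

For the $l$th delay projection, divide the points (5.6) by $\sigma$, which does not affect (R1) or (R2). The scaled points before and after the projection tend to

$$H_{r+1}\bar x+W_{r+1}w^l\quad\text{and}\quad H_{r+1}\bar x+W_{r+1}w^{l+1}.$$

Here $\bar x$ is $R_{\nu'}\xi$ or $R_{\nu'}\Lambda_\tau\xi$, so $|\bar x|\le3$. At both points, the reading vectors have limit values at most $A$, and the delay vectors outside block $W_{r+1}$ have value 0. Lemma 5.2(1,3) again gives a unique maximizer with a positive value, and strict inequality in (R2).

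There are finitely many inequalities. Their terms are continuous in $(\sigma,\xi)$ up to $\sigma=0$, and the sets $\Xi_\gamma$ are compact. Hence they all persist for small $\sigma>0$. □

Fix a rational $\sigma$ as in Lemma 5.3, with $\sigma^2\le1/6$. Encode the counters $m$ by

$$\xi(m):=(1,\ \eta\mu^{m_1},\ \eta\mu^{m_2}),\qquad\mu:=\frac{1+6\sigma^2}{2+6\sigma^2}\in\Big[\frac12,\frac23\Big].\tag{5.7}$$

**Lemma 5.4** *For each $m\in\mathbb N^2$ there is a $(\rho,M)$-run with $x^1=U_{q_0,0}\,\xi(m)$, composed of positive multiples of stages. If the machine started with counters $m$ never halts, the run is infinite. If the machine halts after $T$ steps, the run reaches $0$ after $2T(M+5)+3$ projections.*

*Proof* Suppose the machine is in state $q$ with counters $m$, and the current point is a positive multiple of $U_{q,r}\xi(m)$. If $q$ is the halting state, the exit stage leads to 0 in three projections.

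Otherwise, let the machine take the transition $\tau$ to state $q'$ with counters $m'$. By (5.7), $\xi(m)\in\Xi_{(q,\tau)}$. The stage of the arc $(q,\tau)$ leads to a positive multiple of $U_{\tau,r+1}B_{(q,\tau)}\xi(m)$. The diagonal entries of $B_{(q,\tau)}$ are positive and differ by a factor less than 2. Hence $B_{(q,\tau)}\xi(m)$ is a positive multiple of a point of $\Xi=\Xi_{(\tau,q')}$. The stage of the arc $(\tau,q')$ then leads to a positive multiple of

$$U_{q',r+2}\,B_{(\tau,q')}B_{(q,\tau)}\,\xi(m).$$

By (5.4), the matrix $B_{(\tau,q')}B_{(q,\tau)}$ is diagonal, with entries $\varphi(\lambda_0),\varphi(\lambda_1),\varphi(\lambda_2)$, where

$$\varphi(\lambda):=\frac{\lambda}{(1+\sigma^2)(1+2\sigma^2+\sigma^2\lambda^2)},\qquad\frac{\varphi(1)}{\varphi(2)}=\mu.$$

Thus an increment of counter $i$ multiplies $\xi_i/\xi_0$ by $\mu$, a decrement divides it by $\mu$, and a zero transition leaves it unchanged. The ratio for the other counter never changes. So the new point is a positive multiple of $U_{q',r+2}\xi(m')$.

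By induction, the concatenated stages follow the machine, with $2(M+5)$ projections per step. Lemma 5.3 gives (R1) and (R2).

It remains to check (R3) within a stage $(\gamma,r,\xi)$. The preceding stage, if any, ended with the $M+2$ vectors $W_rb_j$. Hence the current vector and its last $M$ predecessors belong to three groups:

1. the vectors $W_rb_j$;
2. the vectors $g_{\gamma,r,j}$;
3. the vectors $W_{r+1}b_j$ (absent for the exit arc).

Different groups are orthogonal to each other.

All points of the stage are orthogonal to the first group. Once a vector of the second group has been used, all later points of the stage are orthogonal to it. A vector of the third group has nonpositive values at all later points of the stage, by Lemma 5.2(1). This proves the first inequality in (R3).

For the second inequality, use Lemma 5.2(2). At the $l$th reading projection take

$$z:=W_r\bar z_0-\sum_{j<l}g_{\gamma,r,j},$$

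and at the $l$th delay projection take

$$z:=W_r\bar z_0-\sum_{j\le3}g_{\gamma,r,j}+W_{r+1}\bar z_l.$$

In both cases $z$ is orthogonal to the current vector, and has a negative inner product with each of its last $M$ predecessors. □

### 5.5 Synthesis

**Theorem 5.5** *Let a two-counter machine, a number $\bar\kappa\in(0,1)$ and an integer $M\ge1$ be given. There exist a function $f$ of the form* (1.1) *on $\mathbb R^{19}$ with rational pieces, whose only minimizer over $C$ is $u^*=(1,\dots,1,0)$, and a computable map $\psi:\mathbb N^2\to\mathbb Q^{19}$, with the following property.*

*Run Algorithm 2.1 with $\kappa\le\bar\kappa$ and memory $M$ from $u^1=u^*+\delta\psi(m)$, where $0<\delta\le\min\{1,t_{\min}\}$. Then, for all admissible choices of stepsizes, working sets and bundles:*

(1) *If the machine started with counters $m$ halts after $T$ steps, the method stops at iteration $2T(M+5)+5$.*

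(2) *If the machine does not halt, the method never stops, and none of its trial points is optimal.*

*Proof* Carry out the above construction with $\rho:=1-\bar\kappa$. By (R1) and the compactness of the sets $\Xi_\gamma$, there is a rational $c>0$ such that $h(x)>c|x|$ at every point from which a stage projects. Add to $G$ the 36 vectors of length $c$ along the coordinate axes. The runs of Lemma 5.4 remain $(\rho,M)$-runs. Define $f$ by (4.1). Then $f(u)\ge\max\{y,c|x|_\infty\}$, so $u^*$ is its only minimizer over $C$.

Since $\Xi$ is bounded, there is a rational $\beta>0$ such that each point $x=\beta U_{q_0,0}\xi$, $\xi\in\Xi$, satisfies

$$|x|<\min\Big\{1,\min_{g\in G}|g|\Big\},\qquad h(x)\le\rho.$$

Put $\psi(m):=(\beta U_{q_0,0}\,\xi(m),1)$. This map is computable, because it involves only finitely many rational constants. For $u^1=u^*+\delta\psi(m)$, condition (4.2) holds with $y^1=\delta$. Both assertions now follow from Lemmas 5.4 and 4.2. □

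**Corollary 5.6** *For each $\bar\kappa\in(0,1)$ and $M\ge1$ there is a rational polyhedral function $f$ on $\mathbb R^{19}$, with a unique minimizer over $C$, such that the following holds for every implementation of Algorithm 2.1 in exact arithmetic with fixed $t_{\min}$, $\kappa\le\bar\kappa$ and memory $M$.*

(1) *The set of rational starting points from which the method stops is undecidable.*

(2) *No total computable function of the rational starting point bounds the number of iterations of all the runs that stop.*

*Proof* Apply Theorem 5.5 to Minsky's machine for an undecidable recursively enumerable set $\Sigma$, and fix a rational $\delta\in(0,\min\{1,t_{\min}\}]$. The method stops from $u^*+\delta\psi(2^j,0)$ iff $j\in\Sigma$, which gives (1). By Theorem 5.5(1), a computable bound as in (2) would bound the halting time of the machine, and would thus decide $\Sigma$. □

We close by discussing the scope of these results.

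*Remark 5.7* (1) On the same function, the method stops from every starting point if $\kappa=1$ [12, Thm. 6.2], or if it keeps all its cuts [12, Rem. 6.3(4)]. So neither hypothesis on $\kappa$ or on the memory can simply be omitted from Corollary 5.6.

(2) For a fixed machine, $f$ has $3M+O(1)$ pieces. For large $M$, the bundle may therefore hold about a third of all the pieces.

(3) The minimization problem itself is easy. It is the dual of the linear program (3.1) with 19 relaxed constraints. In the runs of Theorem 5.5, every step is a descent step and multiplies $f-f_*$ by at most $1-\bar\kappa$. A stopping test on $V_k$ with any positive tolerance is met. What is undecidable is exact termination.

(4) Our argument does not cover selection rules that may keep an idle cut indefinitely. Nor does it show that termination from *all* starting points is an undecidable property of $f$. We do not know the smallest dimension in which Corollary 5.6 holds.

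## References

1. Agmon, S.: The relaxation method for linear inequalities. Canad. J. Math. **6**, 382–392 (1954)
2. Atenas, F., Sagastizábal, C., Silva, P.J.S., Solodov, M.: A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods. SIAM J. Optim. **33**, 89–115 (2023)
3. Belloni, A., Sagastizábal, C.: Dynamic bundle methods. Math. Program. **120**, 289–311 (2009)
4. Chatziafratis, V., Roughgarden, T., Wang, J.R.: On the computational power of online gradient descent. In: Proc. 32nd Conference on Learning Theory, PMLR 99 (2019)
5. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33**, 424–454 (2023)
6. Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. ACM Trans. Algorithms **15**(1), Art. 5 (2019)
7. Fearnley, J., Savani, R.: The complexity of the simplex method. In: Proc. 47th ACM Symposium on Theory of Computing, pp. 201–208 (2015)
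8. Fersztand, D., Sun, X.A.: The proximal bundle algorithm under a Frank-Wolfe perspective: an improved complexity analysis. Preprint, Optimization Online (2024)
9. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
10. Kiwiel, K.C.: Methods of Descent for Nondifferentiable Optimization. Lecture Notes in Mathematics 1133. Springer, Berlin (1985)
11. Kiwiel, K.C.: Exact penalty functions in proximal bundle methods for constrained convex nondifferentiable minimization. Math. Program. **52**, 285–302 (1991)
12. Kiwiel, K.C.: Inexact dynamic bundle methods. Tech. rep., Systems Research Institute, Warsaw (2010). https://optimization-online.org/2010/12/2856/
13. Koiran, P., Cosnard, M., Garzon, M.: Computability with low-dimensional dynamical systems. Theoret. Comput. Sci. **132**, 113–128 (1994)
14. Lin, Z., Zhang, Z.: Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480 (2026)
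15. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs, NJ (1967)
16. Moore, C.: Unpredictability and undecidability in dynamical systems. Phys. Rev. Lett. **64**, 2354–2357 (1990)
17. Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. Canad. J. Math. **6**, 393–404 (1954)
18. Ruszczyński, A.: A regularized decomposition method for minimizing a sum of polyhedral functions. Math. Program. **35**, 309–333 (1986)
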